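# The Computational Cost of Uniformity in Sparse Recovery from Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recovery guarantee is uniform if one draw of the sensing ensemble serves all signals. In Gaussian single-index models whose link correlates with the identity, uniformity was recently shown to cost at most log factors. We show that, for efficient decoders, the cost can be polynomial as soon as the generative exponent $\ell$ of the link exceeds one, and we determine it up to log factors. We give a polynomial-time decoder that simultaneously recovers all $k$-sparse unit vectors $x$ for which the number of measurements exceeds $k/\|x^{\otimes\ell}\|_{(k)}^2$ by log factors, where $\|\cdot\|_{(k)}$ is the Euclidean norm of the $k$ largest entries. We prove a matching lower bound for statistical query decoders, and a corresponding bound for low-degree tests, for every link and every magnitude profile obeying a mild condition. For certain power-law signals, $\tilde O(k)$ measurements suffice to recover a fixed signal efficiently, or all signals by exhaustive search, while efficient uniform recovery takes $\tilde\Theta(k^{2-1/\ell})$. In sparse phase retrieval, this is $k$ versus $k^{3/2}$. For quantized links, a reduction gives a polynomial gap against all polynomial-time decoders, conditional on the usual hardness conjecture for the nonuniform problem.

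## 1 Introduction

Let $x$ be an unknown member of a set $\mathcal X$ of $k$-sparse unit vectors in $\mathbb R^n$, observed through
$$y_i=f_i(a_i^Tx),\qquad i=1,\dots,m.\tag{1}$$
The $a_i$ are the rows of a Gaussian matrix $A$, and the links $f_i$ may be discontinuous or random. A nonuniform guarantee fixes $x$ before the ensemble is drawn. A uniform guarantee covers all $x\in\mathcal X$ at once, including a signal chosen by someone who has seen $A$. How many more measurements does the latter require?

The uniform rates of Genzel and Stollenwerk (2023) for discontinuous links were slower than the nonuniform rates of Plan and Vershynin (2016), and they suggested that the loss might be real. Abdalla, Balan and Chen (2026) reduced it to log factors by proving a uniform restricted approximate invertibility condition (RAIC) for projected gradient descent. Their theorem covers piecewise Lipschitz links with $\mathbb E[f(g)g]\ne0$, where $g\sim\mathcal N(0,1)$.

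This condition leaves out phase retrieval and every other even link. For phase retrieval a uniform RAIC is available near the signal, but Abdalla et al. (2026, Example 6.2) set aside the problem of getting there. We show that a polynomial gap between uniform and nonuniform recovery arises in this step.

The relevant parameter is the *generative exponent* $\ell$ of Damian et al. (2024), the lowest degree of a polynomial in $g$ that correlates with some function of $f(g)$. The links above have $\ell=1$, and phase retrieval has $\ell=2$. Write $\|\cdot\|_{(p)}$ for the Euclidean norm of the $p$ entries of largest magnitude of a vector or tensor, and define
$$N(x)=\max_{1\le p\le k}\frac{p}{\|x\|_{(p)}^{2\ell}},\qquad M(x)=\frac{k}{\|x^{\otimes\ell}\|_{(k)}^{2}}.\tag{2}$$
For the class of signals with a given magnitude profile $w$, we obtain the following sample sizes.

| | one fixed signal | all signals |
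|---|---|---|
| unlimited computation | $\tilde O(k)$ | $\tilde O(k)$ |
| efficient decoders | $\tilde\Theta(N(w))$ | $\tilde\Theta(M(w))$ |

In the second row, the upper bounds are attained in polynomial time and the lower bounds hold for statistical query decoders. Our main result is the last entry of the table.

When $\ell=1$, we have $N=M=k$, in agreement with Abdalla et al. (2026). In general,
$$M\le k\,N^{1-1/\ell},$$
and power-law profiles attain this bound up to log factors. In particular, every link with $\ell\ge2$ has a profile with $N=k$ and $M=\tilde\Theta(k^{2-1/\ell})$.

The mechanism is as follows. An efficient decoder gets started by detecting a few large entries of $x^{\otimes\ell}$. Someone who has seen $A$ can place the *small* entries of $x$ in exponentially many ways, and some placement produces sampling errors that cancel all the large entries of $x^{\otimes\ell}$. The observations still determine $x$, but no small set of columns of $A$ carries evidence of it.

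Section 2 gives the assumptions and the model of computation. Section 3 states the main results and compares them with earlier work. Section 4 proves the uniform lower bound. Section 5 gives a reduction that applies to all polynomial-time decoders. The remaining proofs are in Appendices A–C.

## 2 Assumptions and Decoders

Let $\Sigma_k^{n,*}$ be the set of $k$-sparse unit vectors in $\mathbb R^n$. Decoders output unit vectors, and the error is $\operatorname{dist}(\hat x,x)=\min_\pm\|\hat x\pm x\|_2$.

Throughout, $k\to\infty$, $n\ge k^2$ and $m\le n^\ell$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants depend only on the link and on the parameters in the assumptions below, and $\tilde O,\tilde\Theta$ hide powers of $\log n$. We write $He_r$ for the monic Hermite polynomials.

**Assumption 2.1.** The $a_i$ are i.i.d. $\mathcal N(0,I_n)$. The $f_i$ are i.i.d. copies of a possibly random function $f$, independent of $A$. The generative exponent
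$$\ell=\min\{r\ge1:\ \mathbb E[He_r(g)\mid f(g)]\not\equiv0\}$$
is finite. We denote the law of $f(g)$ by $\nu$.

The next assumption is used only in the upper bounds. Our decoders know $k,\ell,T,\lambda$, but not the magnitude profile.

**Assumption 2.2.** There is $T:\mathbb R\to[-1,1]$ such that $\mathbb ET(f(g))=0$, $\lambda:=\mathbb E[T(f(g))He_\ell(g)]\neq0$, and
$$\mathbb E\sup_{|t|\le\delta}|T(f(g+t))-T(f(g))|\le C\delta^c,\qquad\forall\delta\in(0,1).$$

**Remark 2.1.** A Lipschitz $T$ with the first two properties always exists, because bounded Lipschitz functions determine signed measures. The third property then holds for the piecewise Lipschitz links of Abdalla et al. (2026). It also holds for $|t|$, $t^2$ and $\operatorname{sign}(|t|-1)$, with or without additive noise.

Every value of $\ell$ occurs. For a smooth compactly supported bump $b$, a small $c>0$, and $\xi$ uniform on $[-1,1]$, take $f(t)=\operatorname{sign}(c\,b^{(\ell)}(t)e^{t^2/2}+\xi)$. ◊

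A *profile* is a unit vector $w\in\mathbb R^k$ with $w_1\ge\dots\ge w_k\ge0$. Let $\mathcal X_w\subset\Sigma_k^{n,*}$ consist of all ways to place these entries in $\mathbb R^n$ with arbitrary signs. The following is used only in the lower bounds.

**Assumption 2.3.** For a constant $\gamma\in(0,1)$, we have $w_1\le k^{-\gamma}$ and $\sum_{j>k/2}w_j^2\ge\gamma^2$.

The second condition ensures that $k$ is the effective sparsity. The first excludes only profiles with $M=k^{1+o(1)}$, since the $k$ entries $w_1^{\ell-1}w_j$ of $w^{\otimes\ell}$ show that
$$k\le M(w)\le k\,w_1^{-2(\ell-1)}\le k^\ell.\tag{3}$$

We use the statistical query model (Kearns, 1998; Feldman et al., 2017), phrased for a fixed sample.

**Definition 2.1 ($Q$-query decoder).** Let $Q\ge n$ and $\tau=4\sqrt{(\log Q)/m}$.

- A *query* consists of a set $\mathcal B\subset[m]$ and a function $\phi(a,y)\in[-1,1]$ that depends on $y$ through a map $\kappa$ with at most $Q$ values. Its value is $\frac1m\sum_{i\in\mathcal B}\phi(a_i,y_i)$.
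- A *rounding rule* maps a query and its value to a number within $\tau$ of that value.
- A *$Q$-query decoder* adaptively makes at most $Q$ queries and sees only the rounded values. It may be randomized and computationally unbounded, and it must succeed under every rounding rule.

Here $\tau$ is the order of the sampling error of $Q$ empirical means. The map $\kappa$ means that a query reads labels to $\log_2Q$ bits. Some such restriction is needed, because one exact noiseless observation can identify a member of a finite set.

We write $[\,\cdot\,]_\Lambda$ for entrywise clipping to $[-\Lambda,\Lambda]$. A polynomial $P$ of degree at most $d$ in Gaussian variables satisfies the hypercontractive inequality $\|P\|_{L^p}\le(p-1)^{d/2}\|P\|_{L^2}$ for $p\ge2$ (Janson, 1997). Consequently, for fixed $d$ and any $L\ge1$,
$$\|P\|_{L^2}\lesssim b\quad\Longrightarrow\quad\|P-[P]_{bL^d}\|_{L^4}\lesssim b\,e^{-cL^2}.\tag{4}$$

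## 3 Main Results

### 3.1 Uniform Recovery in Polynomial Time

Let $\mathbf H_r(a)$ be the Hermite tensor of order $r$. It satisfies $\mathbb E\langle U,\mathbf H_r(a)\rangle^2\le r!\|U\|_2^2$ and $\mathbb E[\mathbf H_r(a)\mid a^Tx]=He_r(a^Tx)x^{\otimes r}$. Since $T(y)$ is orthogonal to all polynomials in $a$ of degree below $\ell$,
$$\mathbb E[T(y)\mathbf H_\ell(a)]=\mathbb E[T(y)\mathbf H_{\ell-1}(a)\otimes a]=\lambda x^{\otimes\ell}.\tag{5}$$
With $\Lambda=\log^\ell n$, the decoder has two steps.

**Step 1: Estimate the large entries of $x^{\otimes\ell}$.** Compute
$$\hat X=\frac1{\lambda m}\sum_{i=1}^mT(y_i)[\mathbf H_\ell(a_i)]_\Lambda.$$
Round each entry to the nearest point of $\frac1m\mathbb Z\cap[-1,1]$ and keep the $k$ largest. Call the result $U$, and let $U_j=U(\cdot,\dots,\cdot,j)$ be its slices.

**Step 2: Use each slice as a probe.** For each $V=U_j/\|U_j\|_2$ with $U_j\ne0$, compute
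$$b(V)=\frac1{\lambda m}\sum_{i=1}^mT(y_i)\,[\langle V,\mathbf H_{\ell-1}(a_i)\rangle]_\Lambda\,[a_i]_\Lambda.\tag{6}$$
Select the $V$ that maximizes $\|b(V)\|_{(k)}$. Keep the $k$ largest entries of $b(V)$ and normalize to obtain $\hat x$.

**Theorem 3.1 (Uniform upper bound).** *Under Assumptions 2.1 and 2.2, w.h.p.,*
$$\operatorname{dist}(\hat x,x)\le\sqrt{\frac{M(x)}m}\,\log^Cn,\qquad\forall x\in\Sigma_k^{n,*}.$$
*The decoder runs in time $n^{O(\ell)}$ and can be implemented as an $n^{O(\ell)}$-query decoder. An exhaustive search satisfies the same bound with $k$ in place of $M(x)$.*

### 3.2 A Matching Lower Bound

Let $\mathbb P_0$ be the law of $(A,y)$ under which $A$ is Gaussian and $y\sim\nu^{\otimes m}$ is independent of $A$.

**Theorem 3.2 (Uniform lower bound).** *Under Assumptions 2.1 and 2.3, there is a constant $C$ with the following property. If $Q\ge n$ and*
$$\max\{m,k\}\le\frac{M(w)}{\log^CQ},$$
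*then one can choose $x\in\mathcal X_w$, by a randomized rule that looks only at $A$, so that the following hold.*

*(a) Under a suitable rounding rule, every $Q$-query decoder satisfies $|\hat x^Tx|\le n^{-1/4}$ w.h.p.*

*(b) The law of $(A,y)$ is within total variation distance $o(1)$ of a law $\mathbb P_1$ such that*
$$|\mathbb E_1\Phi-\mathbb E_0\Phi|\le o(1)\sqrt{\operatorname{Var}_0\Phi}$$
*whenever $\Phi$ is a sum of functions in $L^2(\mathbb P_0)$, each depending on $y$ and on at most $\log Q$ columns of $A$.*

**Remark 3.1.** No observation is corrupted. The choice of $x$ does not depend on the decoder or on the noise, and it depends on the link only through $\ell$.

Part (b) covers polynomials in $A$ of degree at most $\log Q$ with square-integrable coefficients depending on $y$. This is the usual low-degree evidence that even detecting the signal is hard (Kunisky et al., 2019). Taking $Q=\exp(k^\varepsilon)$ weakens the bound only by a factor $k^{C\varepsilon}$. ◊

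### 3.3 The Cost of Uniformity

To measure the cost, we need the nonuniform benchmark.

**Theorem 3.3 (Nonuniform benchmark).** *Let Assumption 2.1 hold.*

*(a) Under Assumption 2.2, there is a polynomial-time decoder, implementable with polynomially many queries, with the following property. For each fixed $x\in\Sigma_k^{n,*}$, if $m\ge N(x)\log^Cn$, then $\operatorname{dist}(\hat x,x)=\tilde O(\sqrt{k/m})$ w.h.p.*

*(b) Under Assumption 2.3, let $m\le N(w)/\log^CQ$. Then for every $Q$-query decoder there are a fixed $x\in\mathcal X_w$ and a rounding rule such that $\operatorname{dist}(\hat x,x)\ge\gamma/2$ w.h.p.*

Since $N\ge k$, part (b) also covers the case $M(w)<k\log^CQ$ left out of Theorem 3.2. Thus, under the three assumptions, uniform recovery of $\mathcal X_w$ to small constant error with polynomially many queries takes $\tilde\Theta(M(w))$ measurements.

**Corollary 3.4.** *Every $x\in\Sigma_k^{n,*}$ satisfies*
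$$\tfrac12N(x)\le M(x)\le k\,N(x)^{1-1/\ell}.$$
*For fixed $\beta\in(0,1)$, the power-law profile $w_j^2=(j^\beta-(j-1)^\beta)/k^\beta$ obeys Assumption 2.3, and*
$$N(w)=k^{\max\{1,\ell\beta\}},\qquad\frac{k^{1+(\ell-1)\beta}}{(2+\log k)^\ell}\le M(w)\le k^{1+(\ell-1)\beta}.$$
*Hence the gap is polynomial for all $\ell\ge2$ and all $\beta\in(0,1)$. The general upper bound on $M$ is attained, up to log factors, when $\beta\ge1/\ell$.*

*Proof.* Let $\alpha=\|x\|_{(p)}$. The entries of $x^{\otimes\ell}$ formed from the $p$ largest coordinates have total energy $\alpha^{2\ell}$. Every other entry has square at most $\alpha^{2\ell}/p$. Thus $k/M\le2k\alpha^{2\ell}/p$, which gives $N\le2M$. The second inequality follows from (3) and $N\ge\|x\|_\infty^{-2\ell}$.

For the power law, $\|w\|_{(p)}^2=(p/k)^\beta$. This gives Assumption 2.3 and the value of $N$, and (3) gives the upper bound on $M$. Since $w_j^2\le k^{-\beta}j^{\beta-1}$,
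$$w_{j_1}^2\cdots w_{j_\ell}^2\le k^{-(\ell-1)\beta}\max\Big\{\frac1{j_1\cdots j_\ell},\frac1k\Big\}.$$
Summing over any $k$ tuples gives at most $k^{-(\ell-1)\beta}((1+\log k)^\ell+1)$. □

**Example 3.1 (Sparse phase retrieval).** Let $y_i=|a_i^Tx|+\varepsilon_i$ and $\beta=1/2$, so that the sorted entries of $x$ decay like $j^{-1/4}$. A fixed signal is recovered efficiently from $\tilde O(k)$ measurements, and exhaustive search recovers all signals from $\tilde O(k)$. Uniform recovery with polynomially many queries takes $\tilde\Theta(k^{3/2})$. △

**Remark 3.2 (Repetition is nearly optimal).** On a class of $e^{\tilde O(k)}$ signals, any nonuniform decoder becomes uniform if it is run on $\tilde O(k)$ independent batches and the outputs are combined by a median. The case $\beta=1/\ell$ has cost $\tilde\Theta(k^{1-1/\ell})$. Hence no conversion valid for all links can reduce this factor $k$ to $k^{1-c}$ in the query model. ◊

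**Remark 3.3 (Comparison with nonuniform results).** The worst-case sample size $\tilde\Theta(k^\ell)$ for sparse single-index models is due to S. Chen et al. (2025). It corresponds to flat profiles, for which $N=M$, so the gap is invisible in the worst case over $\Sigma_k^{n,*}$.

For phase retrieval, Wu and Rebeschini (2021) and Cai et al. (2023) obtained $\tilde O(k/\|x\|_\infty^2)$. Xu et al. (2025a) improved this using the whole profile. For $\ell=2$, the quantity $N$ is the sample size obtained by Xu et al. (2025b) for sparse PCA. Theorem 3.3(a) follows their idea of enlarging the support in stages, and we include that theorem to make the comparison self-contained. All these guarantees concern a fixed signal. ◊

**Remark 3.4 (Comparison with other separations).** Z. Chen et al. (2026) separated the "for each" and "for all" models for $\ell_\infty$ recovery from noisy linear measurements. Their lower bound holds regardless of running time and is specific to the $\ell_\infty$ guarantee. The gap here concerns the $\ell_2$ error and disappears with unlimited computation. We know of no earlier separation of this kind. ◊

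## 4 Hiding a Signal in the Ensemble

We reverse the order of the choices. First draw $x$, and then draw the rows of $A$ from a tilted Gaussian law that depends on $x$. If the resulting marginal law of $A$ is almost Gaussian, we may equally draw a Gaussian $A$ first and sample $x$ from the posterior.

This is the quiet planting method from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009). That data-dependent projections of a Gaussian sample can look non-Gaussian is known from projection pursuit (Bickel et al., 2018). Moment matching is also standard in query lower bounds (Diakonikolas et al., 2017). What we need is a tilt that cancels the detectable moments and also leaves no trace in $A$.

**Step 1: Construct the tilt.** Let $k'=\lfloor k/2\rfloor$ and $M=M(w)$. Write $w=h+\sigma u$, where $h$ is supported on $[k']$ and $u$ is a unit vector supported on $[k]\setminus[k']$. Then $\sigma\ge\gamma$, and $w_j^2\le2/k$ for $j>k'$.

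**Proposition 4.1.** *There is $C_0=C_0(\ell,\gamma)$ such that the following holds whenever $\theta:=\sqrt{k/M}\log^{C_0}k\le\frac12$. There is a function $\psi$ on $\mathbb R^k$, depending on $a$ only through $(a_{[k']},u^Ta)$, with these properties.*

*(i) $|\psi|\le\theta$, and $\mathbb E[\psi(a)\mid a_{[k']}]=0$ for $a\sim\mathcal N(0,I_k)$.*

*(ii) Let $a$ have density $1-\psi$ with respect to $\mathcal N(0,I_k)$, and let $y=f(w^Ta)$. If $1\le s\le k^\gamma$, $I\subset[k]$ and $|I|\le s$, then*
$$\chi^2\big(\operatorname{Law}(a_I,y)\,\big\|\,\mathcal N(0,I_{|I|})\otimes\nu\big)\lesssim s^{C_0}/M.$$

The proof is in Appendix B.

**Step 2: Plant the tilt.** Let $\Pi$ be a uniformly random $n\times k$ matrix whose columns are distinct standard basis vectors with random signs. Set $x=\Pi w$. Given $\Pi$, draw the rows of $A$ independently with density $1-\psi(\Pi^Ta)$ with respect to $\mathcal N(0,I_n)$, and generate $y$ by (1). Call this law $\mathbb P_1$.

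We will use the following estimate twice. Let $Z$ be the overlap of two independent uniform subsets, of a given size at most $k$, of a set with at least $n-k$ elements. Since $n\ge k^2$,
$$\mathbb E\binom Zt\le\binom kt\Big(\frac k{n-k}\Big)^t\le\frac{2^t}{t!}.\tag{7}$$

**Lemma 4.2.** *If $m\theta^2=o(k)$, then the law of $A$ under $\mathbb P_1$ is within total variation distance $o(1)$ of the Gaussian law.*

*Proof.* It suffices to prove this conditionally on the first $k'$ columns of $\Pi$. Let $\Pi,\Pi'$ be independent completions, and let $Z$ be the overlap of the remaining positions. Then $\varrho=(\Pi u)^T\Pi'u$ satisfies $|\varrho|\le2Z/(\gamma^2k)$.

Take $a$ Gaussian and condition on its $k'$ common coordinates. By (i), $\psi(\Pi^Ta)$ and $\psi(\Pi'^Ta)$ are centered functions of two standard normal variables with correlation $\varrho$. Their Hermite expansions give
$$|\mathbb E\,\psi(\Pi^Ta)\psi(\Pi'^Ta)|\le|\varrho|\theta^2.$$
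Put $\delta=2m\theta^2/(\gamma^2k)=o(1)$. By (7), the $\chi^2$ divergence of the law of $A$ from the Gaussian law satisfies
$$1+\chi^2\le\mathbb E(1+|\varrho|\theta^2)^m\le\mathbb Ee^{\delta Z}=\sum_t(e^\delta-1)^t\,\mathbb E\binom Zt\le e^{2(e^\delta-1)}=1+o(1).\qquad\square$$

The next lemma is the pairwise correlation argument of Feldman et al. (2017), adapted to Definition 2.1.

**Lemma 4.3.** *Let $\Omega\subset[n]$ with $|\Omega|\ge n-k$, and let $s=\lceil\log Q\rceil$. Let $P_0$ be a law of $(a,y)$ under which $a_\Omega$ is standard Gaussian and independent of $(a_{\Omega^c},y)$. Let $P_\Pi$ be a law with a random index $\Pi$, and let $S_\Pi\subset\Omega$ be uniformly distributed among sets of a given size at most $k$. Suppose that:*

1. *under $P_\Pi$, the vector $a_{\Omega\setminus S_\Pi}$ is standard Gaussian and independent of the other variables;*
2. *for $I\subset S_\Pi$ with $|I|\le s$, the $\chi^2$ divergence of $P_\Pi$ from $P_0$ on $(a_{I\cup\Omega^c},y)$ is at most $1/m$;*
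3. *for every $\kappa$ with at most $Q$ values, the $\chi^2$ divergence on $(a,\kappa(y))$ is at most $4Q$.*

*Draw $\Pi$, and then $m$ independent samples from $P_\Pi$. Use the rounding rule that reports the null answer $\frac{|\mathcal B|}m\mathbb E_{P_0}\phi$ when admissible, and the exact value otherwise. Then any $Q$-query decoder receives only null answers with probability $1-O(1/Q)$.*

*Proof.* Fix a query. Let $1+L_\Pi$ be the density of $(a,\kappa(y))$ under $P_\Pi$ with respect to $P_0$. For independent $\Pi,\Pi'$, put $I=S_\Pi\cap S_{\Pi'}$.

By condition 1, $L_\Pi$ and $L_{\Pi'}$ are conditionally independent under $P_0$ given $(a_{I\cup\Omega^c},\kappa(y))$. Their conditional means are the centered densities of these marginals. Hence $\langle L_\Pi,L_{\Pi'}\rangle\le1/m$ if $|I|\le s$, by condition 2. It is always at most $4Q$, by condition 3.

Suppose the event $\mathcal A=\{\mathbb E_{P_\Pi}\phi-\mathbb E_{P_0}\phi>\tau/2\}$ has probability $p>0$. By Cauchy–Schwarz and (7),
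$$\frac{4\log Q}m=\frac{\tau^2}4\le\big\|\mathbb E[L_\Pi\mid\mathcal A]\big\|^2_{L^2(P_0)}\le\frac1m+\frac{4Q}{p^2}\cdot\frac{2^s}{s!}.$$
Since $m\le Q^\ell$ and $s!/2^s$ grows faster than every power of $Q$, we get $p\le Q^{-2}$. The same holds for $-\phi$.

By Hoeffding's inequality, the value of the query deviates from its mean given $\Pi$ by more than $\tau/2$ with probability at most $2Q^{-2}$. So the null answer is admissible except with probability $4Q^{-2}$.

Finally, fix the internal randomness of the decoder. Take a union bound over the at most $Q$ queries that it makes when all answers are null. □

*Proof of Theorem 3.2.* Let $s=\lceil\log Q\rceil$. For $C$ large, the hypothesis and (3) give
$$s\le k^\gamma,\qquad\theta=o(1),\qquad m\theta^2=o(k),\qquad ms^{C_0}/M=o(1).$$
Given a Gaussian $A$, sample $\Pi$ from $\mathbb P_1(\cdot\mid A)$ and set $x=\Pi w$. By Lemma 4.2, the law of $(A,\Pi,y)$ is within total variation distance $o(1)$ of $\mathbb P_1$. We may therefore work under $\mathbb P_1$.

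(a) Apply Lemma 4.3 with $\Omega=[n]$, $P_0=\mathcal N(0,I_n)\otimes\nu$, and $S_\Pi$ the set of positions chosen by $\Pi$. Condition 1 is clear, and condition 2 follows from Proposition 4.1(ii). For condition 3, put $p_j(a)=\mathbb P(\kappa(y)=j\mid a)$. With Gaussian expectations, the second moment of the density is
$$\sum_j\frac{\mathbb E[(1-\psi(\Pi^Ta))^2p_j(a)^2]}{\mathbb Ep_j(a)}\le4Q.$$
So w.h.p. the decoder outputs the vector $\hat x_0$ determined by the null answers, which is independent of $\Pi$. Since $\mathbb E(\hat x_0^T\Pi w)^2=1/n$, Markov's inequality proves (a).

(b) Take the orthogonal (Efron–Stein) decomposition $\Phi-\mathbb E_0\Phi=\sum_{|I|\le s}\Phi_I$ under $\mathbb P_0$. Here $\Phi_I$ is centered, depends on $y$ and the columns in $I$, and has mean zero in each of these columns. Thus $\mathbb E_1[\Phi_I\mid\Pi]=0$ unless $I\subset S_\Pi$.

If $I\subset S_\Pi$, Proposition 4.1(ii) and Cauchy–Schwarz bound this conditional mean in absolute value by $\eta\|\Phi_I\|_{L^2}$, where
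$$\eta^2=(1+C's^{C_0}/M)^m-1=o(1).$$
Therefore
$$|\mathbb E_1\Phi-\mathbb E_0\Phi|\le\eta\sum_I\Big(\frac kn\Big)^{|I|}\|\Phi_I\|_{L^2}\le\eta\Big(1+\frac{k^2}{n^2}\Big)^{n/2}\sqrt{\operatorname{Var}_0\Phi}\le\eta\sqrt{e\operatorname{Var}_0\Phi}.\qquad\square$$

## 5 Quantized Observations and General Decoders

Theorem 3.2 concerns restricted models of computation, and we do not prove its sharp exponent against all polynomial-time algorithms. For quantized links, however, a smaller polynomial gap follows by a reduction.

Let $\mathcal E=\{x\in\Sigma_k^{n,*}:N(x)\le2k\}$. By Theorem 3.3(a), each fixed member of $\mathcal E$ is recovered efficiently from $\tilde O(k)$ measurements. Let $\mathcal D_f$ be the set of discontinuities of $f$.

**Theorem 5.1.** *Let Assumption 2.1 hold with $\ell\ge2$. Suppose that $f$ is constant on every interval disjoint from $\mathcal D_f$, and that $\mathbb P(\operatorname{dist}(g,\mathcal D_f)\le t)\le Ct$ for all $t>0$, where $\operatorname{dist}$ is here the ordinary distance to a set. Let $m\ge k$, and let*
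$$\alpha=\frac k{m\log^2n},\qquad1\le p\le k\alpha^{2(\ell-1)}.$$
*For each fixed $u\in\Sigma_p^{n,*}$, w.h.p. some $x\in\mathcal E$ with $\|x-u\|_2\le5\alpha$ produces exactly the same observations as $u$.*

*Proof.* Outside the support of $u$, fix a coordinate $j_0$ and a set $W$ of $\lfloor k/2\rfloor$ other coordinates. We take
$$x=\sigma u+\alpha e_{j_0}+v,\qquad\sigma=\sqrt{1-17\alpha^2},$$
where $v$ is supported on $W$ and $\|v\|_2=4\alpha$. Then $x\in\Sigma_k^{n,*}$ and $\|x-u\|_2\le5\alpha$.

Any such $x$ lies in $\mathcal E$. Indeed, if $j\le k\alpha^{2\ell}$, then $\|x\|_{(j)}^{2\ell}\ge\alpha^{2\ell}\ge j/k$. For larger $j\le k$, the bound on $p$ gives
$$\|x\|_{(j)}^2\ge\sigma^2\min\{1,j/p\}\ge\sigma^2(j/k)^{1/\ell},$$
and $\sigma^{2\ell}\ge1/2$.

It remains to choose $v$. The expected number of rows with $a_i^Tu$ within $\alpha\log n$ of $\mathcal D_{f_i}$ is $O(k/\log n)$. So w.h.p. these rows lie in a set $\mathcal B$ of size $\lfloor k/8\rfloor$, chosen using only $Au$ and the links.

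Put $r=(1-\sigma)u-\alpha e_{j_0}$. W.h.p., $\|Au\|_\infty\le\log n$ and $\|(Ar)_{\mathcal B}\|_2\le\alpha\sqrt k$. Also w.h.p., the $\lfloor k/8\rfloor\times\lfloor k/2\rfloor$ Gaussian matrix $A_{\mathcal B,W}$ has smallest singular value at least $\sqrt k/4$. Hence $A_{\mathcal B,W}v=(Ar)_{\mathcal B}$ has a solution of norm at most $4\alpha$. Adding a kernel vector makes the norm exactly $4\alpha$.

Now $a_i^Tx=a_i^Tu$ for $i\in\mathcal B$. For $i\notin\mathcal B$, the entries of $a_i$ in $W$ are independent of $v$. So w.h.p. all these rows satisfy
$$|a_i^T(x-u)|\le C\alpha\sqrt{\log n}<\alpha\log n,$$
and none of them crosses a discontinuity. □

**Remark 5.1.** Let $n$ be polynomial in $k$. By Theorem 5.1, any decoder that recovers $\mathcal E$ uniformly from $k^{1+\varepsilon}$ measurements also recovers an arbitrary fixed $p$-sparse signal, for $p=k^{1-2(\ell-1)\varepsilon-o(1)}$. Thus any polynomial statistical–computational gap for the nonuniform problem implies a polynomial cost of uniformity.

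For 1-bit phase retrieval, $f(t)=\operatorname{sign}(|t|-1)$, the usual conjecture is that polynomial time requires $p^{2-o(1)}$ measurements when $n\ge p^2$ is polynomial in $p$. See S. Chen et al. (2025) for evidence. Under this conjecture, every polynomial-time uniform decoder for $\mathcal E$ needs $k^{6/5-o(1)}$ measurements, whereas $\tilde O(k)$ suffice for a fixed signal. ◊

## A Proof of Theorem 3.1 (Uniform upper bound)

We may assume $m\ge k$, since the claim is trivial otherwise.

### A.1 Controlling the multiplier processes

**Lemma A.1.** *Let $\mathcal F$ be a family of functions on $\mathbb R^n$ with $\log|\mathcal F|\lesssim k\log n$. Put $K^2=\mathbb E\max_{\varphi\in\mathcal F}\frac1m\sum_i\varphi(a_i)^2$ and $T_i(x)=T(f_i(a_i^Tx))$. Then*
$$\mathbb E\sup_{x\in\Sigma_k^{n,*}}\max_{\varphi\in\mathcal F}\Big|\frac1m\sum_iT_i(x)\varphi(a_i)-\mathbb E[T_1(x)\varphi(a_1)]\Big|\lesssim K\sqrt{\frac{k\log n}m}.$$

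*Proof.* Let $\mathcal M$ be a $\delta^2$-net of $\Sigma_k^{n,*}$ with $\delta=n^{-C}$ and $\log|\mathcal M|\lesssim k\log n$. On $\mathcal M$, the claim follows from symmetrization and the maximal inequality for Rademacher sums, since $|T_i|\le1$.

For $x'\in\mathcal M$, let
$$o_i(x')=\sup_{\|x-x'\|_2\le\delta^2}|T_i(x)-T_i(x')|\le2.$$
By Assumption 2.2, $\mathbb Eo_i\le C'\delta^c+2\mathbb P(\|a_i\|_2>1/\delta)\le1/m$ for $C$ large. Thus $\mathbb E\exp(\sum_io_i)\le(1+4/m)^m\le e^4$, and
$$\mathbb E\max_{x'\in\mathcal M}\sum_io_i(x')\le4+\log|\mathcal M|.$$
Moving $x$ to its nearest net point changes the empirical mean by at most
$$\Big(\frac2m\sum_io_i\Big)^{1/2}\Big(\frac1m\sum_i\varphi(a_i)^2\Big)^{1/2},$$
and changes the expectation by at most $K\sqrt{2/m}$. Cauchy–Schwarz completes the proof. □

To bound $K$, we use the following inequality of Rudelson and Vershynin (2008). For fixed $z_1,\dots,z_m\in[-\Lambda,\Lambda]^d$ and independent random signs $\varepsilon_i$,
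$$\mathbb E\sup_{U\in\Sigma_k^{d,*}}\Big|\sum_i\varepsilon_i\langle U,z_i\rangle^2\Big|\lesssim\Lambda\sqrt k\,\log k\sqrt{\log d\log m}\ \sup_{U\in\Sigma_k^{d,*}}\Big(\sum_i\langle U,z_i\rangle^2\Big)^{1/2}.$$

Take $z_i=[\mathbf H_\ell(a_i)]_\Lambda$ or $z_i=[a_i]_\Lambda$, and put $E=\mathbb E\sup_U\frac1m\sum_i\langle U,z_i\rangle^2$. By (4), the clipping errors are smaller than every fixed power of $1/n$, so $\mathbb E\langle U,z_i\rangle^2\lesssim1$. Symmetrization gives $E\lesssim1+\Lambda\log^2n\sqrt{kE/m}$, whence
$$E\lesssim\Lambda^2\log^4n.\tag{8}$$

Let $\mathcal V$ consist of the following unit tensors of order $\ell-1$:

- all normalized nonzero $k$-sparse tensors with entries in $\frac1m\mathbb Z\cap[-1,1]$;
- all $v^{\otimes(\ell-1)}$ with $v$ in a minimal $\frac12$-net of $\Sigma_k^{n,*}$.

Then $\log|\mathcal V|\lesssim k\log n$. Using a $\frac12$-net on each coordinate sphere, the norm $\|\cdot\|_{(k)}$ is at most twice a maximum over $e^{O(k\log n)}$ sparse unit test vectors or tensors $U'$.

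Apply Lemma A.1 to the functions
$$\langle U',[\mathbf H_\ell(a)]_\Lambda\rangle\qquad\text{and}\qquad[\langle V,\mathbf H_{\ell-1}(a)\rangle]_\Lambda\langle U',[a]_\Lambda\rangle,\quad V\in\mathcal V.$$
By (8), $K\lesssim\Lambda^2\log^2n$. Write $c(V)=\langle V,x^{\otimes(\ell-1)}\rangle$. By (4), (5) and Markov's inequality, w.h.p. we have, for all $x\in\Sigma_k^{n,*}$ and $V\in\mathcal V$,
$$\|\hat X-x^{\otimes\ell}\|_{(k)}\le\epsilon,\qquad\|b(V)-c(V)x\|_{(k)}\le\epsilon,\qquad\epsilon=\sqrt{k/m}\,\log^Cn.\tag{9}$$

The rounding in Step 1 adds at most $\sqrt k/m$ to the first error. For the query implementation, round $T$ to the same grid and obtain each entry from one rescaled query. This adds $O(\sqrt k\Lambda^2(\tau+1/m))$ to each error. Both additions are absorbed in $\epsilon$.

### A.2 Putting pieces together

Let $R=\|x^{\otimes\ell}\|_{(k)}=\sqrt{k/M(x)}$. We claim that $\operatorname{dist}(\hat x,x)\le12\epsilon/R$. This is trivial unless $\epsilon\le R/8$, which we now assume.

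By (9), $\|U\|_2\ge R-\epsilon$ and $\langle U,x^{\otimes\ell}\rangle\ge(R-2\epsilon)\|U\|_2$. On the other hand, Cauchy–Schwarz gives
$$\langle U,x^{\otimes\ell}\rangle=\sum_{j:U_j\ne0}x_j\|U_j\|_2\,c\Big(\frac{U_j}{\|U_j\|_2}\Big)\le\|U\|_2\max_{j:U_j\ne0}\Big|c\Big(\frac{U_j}{\|U_j\|_2}\Big)\Big|.$$
So some probe has $|c(V)|\ge R-2\epsilon$. Since $\|b(V)\|_{(k)}$ is within $\epsilon$ of $|c(V)|$, the selected probe has $|c(V)|\ge R-4\epsilon\ge R/2$.

The best $k$-sparse approximation of $b(V)$ is within $2\|b(V)-c(V)x\|_{(2k)}\le3\epsilon$ of $c(V)x$. After normalization,
$$\operatorname{dist}(\hat x,x)\le6\epsilon/|c(V)|\le12\epsilon/R.$$

For the exhaustive search, run Step 2 over all of $\mathcal V$. Some probe then has $|c(V)|\ge(7/8)^{\ell-1}$, and the same argument gives error $O(\epsilon)$. □

## B Proof of Proposition 4.1 (The tilt)

We use the transform of Bargmann (1961),
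$$\mathcal S\varphi(\xi)=\mathbb E\big[\varphi(a)e^{\xi^Ta-\xi^T\xi/2}\big],\qquad a\sim\mathcal N(0,I_d),\quad\xi\in\mathbb C^d.$$
It maps $\prod_jHe_{r_j}(a_j)$ to $\prod_j\xi_j^{r_j}$. It is therefore an $L^2$ isometry when $\xi$ is standard complex Gaussian, normalized by $\mathbb E|\xi_j|^2=1$. Norms of transforms refer to this measure.

Integrating out $a_j$ corresponds to setting $\xi_j=0$. Monomials are orthogonal, so neither this operation nor taking a homogeneous part increases the $L^2$ norm. Moreover,
$$\|\partial_hP\|_{L^2}\le\sqrt{\deg P}\,\|h\|_2\|P\|_{L^2},$$
as one sees by rotating $h$ to a coordinate axis.

### B.1 Constructing $\psi$

Let $J=\lceil\ell/\gamma\rceil$. For $\mathbf j\in[k]^r$, write $w_{\mathbf j}=w_{j_1}\cdots w_{j_r}$, and define $\xi_{\mathbf j}$ likewise. Call $\mathbf j$ *heavy* if $r\ge\ell$ and $w_{\mathbf j}^2>2/M$. We record three facts.

- Heavy tuples have length at most $J$, because $w_1^{2J}\le k^{-\ell}\le1/M$.
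- All their indices lie in $[k']$. Otherwise $w_{\mathbf j}^2\le\frac2kw_1^{2(\ell-1)}\le2/M$ by (3).
- For each $r$, the heavy tuples of length $r$ satisfy $\sum w_{\mathbf j}^2\le k/M$. For $r=\ell$, the definition of $M$ shows that there are fewer than $k$ of them, which gives the bound. For $r>\ell$, the first $\ell$ indices form a heavy tuple, and we sum over the other indices.

Define
$$B(\xi)=\sum_{r=\ell}^J\frac1{r!}\sum_{\mathbf j\in[k]^r\text{ heavy}}w_{\mathbf j}\xi_{\mathbf j},\qquad F(\xi)=B(\xi)\sum_{r=0}^J\frac{(-h^T\xi)^r}{r!}.$$
Both depend only on $\xi_{[k']}$ and vanish at $0$. A symmetric array $c$ of order $r$ satisfies $\|\sum c_{\mathbf j}\xi_{\mathbf j}\|_{L^2}^2=r!\sum c_{\mathbf j}^2$. Hence $\|B\|_{L^2}\lesssim\sqrt{k/M}$. Hölder's inequality and hypercontractivity give the same bound for $F$.

Let $F_r$ be the homogeneous parts of $F$. For scalars $b,c$, Taylor's formula gives
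$$F(b(\xi-ch))=\sum_{r\le2J}\sum_{i\le r}\frac{b^r(-c)^i}{i!}\,\partial_h^iF_r(\xi),\qquad\|\partial_h^iF_r\|_{L^2}\lesssim\sqrt{k/M}.\tag{10}$$

Put $\epsilon=\epsilon(\xi)=u^T\xi/\sigma$ and
$$P(\xi)=F\big(\epsilon(\xi)\,(\xi-\epsilon(\xi)h)\big).$$
The reason for this choice is that $\epsilon(\xi+tw)=\epsilon(\xi)+t$, so
$$P(\xi+tw)=F\big((t+\epsilon)(\xi-\epsilon h)\big).\tag{11}$$

Let $\Psi=\mathcal S^{-1}P$. This is a real polynomial of degree at most $4J$ in $(a_{[k']},u^Ta)$. By (10) and $\sigma\ge\gamma$, we have $\|\Psi\|_{L^2}\lesssim\sqrt{k/M}$. Since $P$ vanishes when $\epsilon=0$, we also have $\mathbb E[\Psi\mid a_{[k']}]=0$.

With $C_0=4J$, set
$$\psi=[\Psi]_{\theta/2}-\mathbb E\big[[\Psi]_{\theta/2}\mid a_{[k']}\big].$$
Then (i) holds. By (4),
$$\|\psi-\Psi\|_{L^4}\lesssim e^{-c\log^2k}\lesssim M^{-1/2}.\tag{12}$$

### B.2 Controlling the law of $(a_I,w^Ta)$

Let $z=w^Ta$ and $\rho=\|w_I\|_2$. Then $\rho^2\le sk^{-2\gamma}\le k^{-\gamma}$, so $\rho^{2J}\le1/M$.

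For Gaussian $a$, let $L$ be the density of $(a_I,z)$ with respect to the standard Gaussian law on $\mathbb R^{|I|+1}$. Mehler's expansion and hypercontractivity give $\|L\|_{L^3}\le\sum_r(2\rho)^r\le2$.

Under the map $a\mapsto(a_I,z)$, the signed measure $\varphi\,d\mathcal N(0,I_k)$ is sent to a measure with density $D\varphi=L\,\mathbb E[\varphi\mid a_I,z]$. By Cauchy–Schwarz and Jensen's inequality,
$$\|D\varphi\|_{L^2}^2\le\|L\|_{L^3}^{3/2}\|\varphi\|_{L^4}^2.\tag{13}$$

From now on, $\xi$ is supported on $I$, and $t$ is the variable dual to $z$. By (11), the transform of $D(1-\Psi)$ is
$$G(\xi,t)=\mathbb E\big[(1-\Psi(a))e^{\xi^Ta+tz-\xi^T\xi/2-t^2/2}\big]=e^{tw^T\xi}\Big(1-F\big((t+\epsilon)(\xi-\epsilon h)\big)\Big).$$
Write $G=\sum_{r<\ell}(tw^T\xi)^r/r!+G_1+G_2+G_3$, where
$$\begin{aligned}
G_1&=\sum_{r\ge\ell}\frac{(tw^T\xi)^r}{r!}-B(t\xi),\\
G_2&=B(t\xi)-e^{th^T\xi}F(t\xi),\\
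G_3&=e^{th^T\xi}F(t\xi)-e^{tw^T\xi}F\big((t+\epsilon)(\xi-\epsilon h)\big).
\end{aligned}$$

The variables $h^T\xi$, $\sigma^2\epsilon$ and their sum $w^T\xi$ are complex Gaussian. They are independent of $t$ and have variance at most $\rho^2=o(1)$. Hence $\exp(2|t\zeta|)$ has bounded moments of each fixed order whenever $\zeta$ is one of these three variables.

**Bounding $G_1$.** Only non-heavy tuples remain, so
$$\|G_1\|_{L^2}^2=\sum_{r\ge\ell}\ \sum_{\mathbf j\in I^r\text{ not heavy}}w_{\mathbf j}^2\le\frac{2Js^J}M+\sum_{r>J}\rho^{2r}\lesssim\frac{s^J}M.$$

**Bounding $G_2$.** Put $v=th^T\xi$. The Taylor remainder of $e^{-v}$ gives
$$|G_2|\le|B(t\xi)|\,|v|^{J+1}e^{2|v|}.$$
By Hölder's inequality and hypercontractivity, $\|G_2\|_{L^2}\lesssim\rho^{J+1}\le M^{-1/2}$.

**Bounding $G_3$.** We have
$$G_3=e^{th^T\xi}\big(1-e^{\sigma^2t\epsilon}\big)F(t\xi)+e^{tw^T\xi}\Big(F(t\xi)-F\big((t+\epsilon)(\xi-\epsilon h)\big)\Big).$$
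In the first term, $|1-e^{\sigma^2t\epsilon}|\le|t\epsilon|e^{\sigma^2|t\epsilon|}$. By (10), the difference in the second term is a sum of boundedly many terms, each a bounded multiple of
$$\epsilon\cdot(\text{a monomial in }t,\epsilon)\cdot\partial_h^iF_r(\xi).$$
Since $\xi$ is supported on $I$, the variance of $\epsilon$ is at most $2s/(\gamma^4k)$. Hölder's inequality, hypercontractivity and (10) now give
$$\|G_3\|_{L^2}\lesssim\sqrt{s/k}\cdot\sqrt{k/M}=\sqrt{s/M}.$$

### B.3 Putting pieces together

Invert the transform and use (12) and (13). For some polynomials $P_r$, we obtain
$$D(1-\psi)(a_I,z)=1+\sum_{r=1}^{\ell-1}P_r(a_I)He_r(z)+\mathcal R(a_I,z),\qquad\|\mathcal R\|_{L^2}^2\lesssim s^J/M.$$
The density of $(a_I,y)$ with respect to $\mathcal N(0,I_{|I|})\otimes\nu$ is $\mathbb E[D(1-\psi)(a_I,g)\mid f(g)=y]$. By the definition of $\ell$, this conditional expectation removes the terms with $1\le r<\ell$. It does not increase the $L^2$ norm of $\mathcal R$. This proves (ii). □

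## C Proof of Theorem 3.3 (Nonuniform benchmark)

### C.1 The upper bound

Split the sample into $\lceil\log_2(2k)\rceil+2$ batches of equal size, and use a fresh batch in each round. By (4), (5) and Hoeffding's inequality, w.h.p. the following estimates have entrywise error at most $\eta=m^{-1/2}\log^{C'}n$, with or without rounding:

- in the initial round, the diagonal of $\hat X$, as an estimate of $(x_j^\ell)_j$;
- in each later round, $b=b(v^{\otimes(\ell-1)})$, as an estimate of $(v^Tx)^{\ell-1}x$, where $v$ is the current unit vector.

For $C$ large, the hypothesis gives $N\eta^2=o(1)$, where $N=N(x)$.

Start from $v=e_j$, where $j$ indexes the diagonal estimate of largest magnitude. Since $N\ge\|x\|_\infty^{-2\ell}$, the correlation $\rho=|v^Tx|$ is at least $\|x\|_\infty/2$. In each later round, replace $v$ by $b_S/\|b_S\|_2$, where $S=\{j:|b_j|>3\eta\}$.

Put $\vartheta=\eta/\rho^{\ell-1}$. Then
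$$\{j:|x_j|>4\vartheta\}\subset S\subset\{j:|x_j|>2\vartheta\}.$$
On $S$, each entry of $b$ has relative error at most $\frac12$. The new correlation $\rho'$ therefore satisfies, for every $p\le k$,
$$\rho'^2\ge\tfrac34\|x_S\|_2^2\ge\tfrac34\big(\|x\|_{(p)}^2-16p\vartheta^2\big).$$

Choose the least $p$ with $\|x\|_{(p)}^2\ge\min\{4\rho^2,1\}$. As $\|x\|_\infty\le2\rho$, we have $\|x\|_{(p)}^2\le8\rho^2$. Hence $p\le N(8\rho^2)^\ell$, and $p\vartheta^2\le8^\ell N\eta^2\rho^2=o(\rho^2)$. It follows that
$$\rho'^2\ge\min\{2\rho^2,\tfrac12\}.$$
This also preserves the bound $\rho\ge\|x\|_\infty/2$.

Initially $\rho^2\ge1/(4k)$, so $\rho^2\ge\frac12$ after $\lceil\log_2(2k)\rceil$ rounds. In the last round, $b_S/(v^Tx)^{\ell-1}$ is supported on the support of $x$ and has entrywise error at most $4\vartheta\lesssim\eta$. The final error is thus $O(\eta\sqrt k)$.

### C.2 The lower bound

Choose $p\le k'$ such that $\alpha=\|w\|_{(p)}$ satisfies $p/\alpha^{2\ell}\ge N(w)/3$. If the maximum in (2) is attained beyond $k'$, then $p=k'$ will do.

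Put $w_1,\dots,w_p$ in the first $p$ coordinates. Place the other entries, with random signs, uniformly in $\Omega=[n]\setminus[p]$, independently of the ensemble. Under $P_0$, let $(a_{[p]},y)$ have its true law and let $a_\Omega$ be an independent Gaussian vector.

We check the conditions of Lemma 4.3. Condition 1 is clear. Condition 3 follows as in Section 4, conditionally on $a_{[p]}$. For condition 2, note that $s=\lceil\log Q\rceil\le k^\gamma$ for $C$ large. Let $I\subset\Omega$ with $|I|\le s$, and put $\rho=\|x_I\|_2$. Then $\rho=o(1)$ and $\rho^2\le s\alpha^2/p$. We claim that
$$\chi^2\lesssim s^\ell\alpha^{2\ell}/p\lesssim s^\ell/N(w).\tag{14}$$

First suppose $\alpha\ge1/20$. Given $a_{[p]}$, the multiple correlation of $a^Tx$ with $a_I$ is at most $\rho/\gamma$. Data processing gives $\chi^2\lesssim\rho^2$, which implies (14).

Now suppose $\alpha<1/20$. Put $\alpha_0=\alpha$ and $\alpha_1=\sqrt{\alpha^2+\rho^2}\le1/10$. Let $g_0$ and $g_1$ be the parts of $a^Tx$ coming from $[p]$ and $[p]\cup I$, normalized to variance one. Write $\bar H_r=He_r/\sqrt{r!}$ and $\zeta_r(y)=\mathbb E[\bar H_r(g)\mid f(g)=y]$. With respect to the product of the Gaussian law and $\nu$, the null law and the true law have densities
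$$L_i=1+\sum_{r\ge\ell}\zeta_r(y)\,\alpha_i^r\bar H_r(g_i),\qquad i=0,1.$$

We have
$$\|\alpha_1^r\bar H_r(g_1)-\alpha_0^r\bar H_r(g_0)\|_{L^2}^2=\alpha_1^{2r}-\alpha_0^{2r}\le r\rho^2\alpha_1^{2r-2}.$$
Hypercontractivity therefore gives
$$\|L_1-L_0\|_{L^4}\le\sum_{r\ge\ell}3^r\sqrt r\,\rho\,\alpha_1^{r-1}\lesssim\rho\,\alpha_1^{\ell-1}.$$

Also, $L_0$ is a conditional expectation of the Mehler kernel, which is at least $e^{-\alpha(g_0^2+g^2)}$. By Jensen's inequality, $\|1/L_0\|_{L^2}\lesssim1$. Thus
$$\chi^2=\mathbb E\frac{(L_1-L_0)^2}{L_0}\lesssim\rho^2\alpha_1^{2\ell-2},$$
and (14) follows from $\alpha_1^2\le2s\alpha^2$.

For $C$ large, (14) gives $\chi^2\le1/m$. By Lemma 4.3, w.h.p. the output equals a vector $\hat x_0$ independent of $x$. Since $\|x_\Omega\|_2\ge\gamma$ and $\mathbb E(\hat x_0^Tx_\Omega)^2\le1/(n-k)$, w.h.p.
$$\operatorname{dist}(\hat x_0,x)\ge\|x_\Omega\|_2-\frac{|\hat x_0^Tx_\Omega|}{\|x_\Omega\|_2}\ge\frac\gamma2.$$
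Averaging over the placement gives a fixed $x\in\mathcal X_w$ for which this holds w.h.p. □
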